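# Sharp Space–Data Tradeoffs for Isomorphism Inference with Superlinear Memory

Claude

*Autonomous unpublished manuscript*

An isomorphism $F$ of $n$ elements is to be inferred from samples $(X,F(X))$ by an algorithm which keeps $S$ bits between samples and prints on a write-only tape. Let $L=\log_2 n$, and let $m(x)$ be the expected number of independent uniform numbers from $[0,1]$ needed for their sum to exceed $x$. For $S/n\to\infty$ and $T\ge L+3\lceil\sqrt L\rceil$, the largest fraction of a uniformly random $F$ which can be learned from $T$ samples is shown to be

$$\min\Big\{1,\ \frac{S}{\kappa nL}\,m\Big(\frac TL-1\Big)\Big\}+o(1).$$

Here $\kappa=1$ if the algorithm chooses the sets $X$, and $\kappa=2$ if they are uniformly random. If also $S=o(nL)$, the average number of samples required to learn all of $F$ is asymptotic to $\kappa nL^2/(2S)$. Optimal data efficiency on every sample sequence is shown to take $(2+o(1))nL$ bits, while $(4/3+o(1))nL$ bits suffice on almost all random sequences.

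## 1. INTRODUCTION

An inference algorithm which cannot remember all that it has deduced must make up the loss by reading more data. Flanagan (1986) studied the inference of a finite isomorphism from pairs consisting of a set and its image. His algorithm LEARN forgets nothing. It needs $\lceil\log_2n\rceil$ well chosen samples, or about $2\log_2n$ random ones, and its space is given as $O(n^2)$. This paper determines how far the space can be reduced, and at what cost in data.

Consider an electrician who must find which of $n$ breakers feeds each of $n$ lamps. She has a small slate, and she reports each connection by telephone as soon as she finds it. If she sets the breakers by a fixed plan, she need only write down what the lamps do. If someone else sets them at random, it seems that she must write down what the breakers do as well. We prove that she cannot avoid this doubling, however she encodes her notes, provided the slate holds many more than $n$ bits. Table 1 gives some of the resulting thresholds.

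**TABLE 1.** Least space, in units of $n\log_2n$, for learning all but $o(n)$ values from $(\tau+o(1))\log_2n$ samples

| $\tau$ | 1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Chosen samples | 1 | 0.607 | $1/e$ | 0.214 | 0.150 |
| Random samples | 2 | 1.213 | $2/e$ | 0.428 | 0.300 |

With unlimited space the problem goes back to Rényi (1961). Pittel and Rubin (1990) and Drmota, Magner, and Szpankowski (2017) found precise sample counts for variants of it. Space–data tradeoffs are known for parities (Raz, 2016), correlations (Dagan and Shamir, 2018), random queries (Raz and Zhan, 2020), and planted structures (Garg et al., 2026). Those bounds leave constant or logarithmic factors undetermined, and most of the questions here concern such factors. We know of no earlier tradeoff for isomorphism inference.

Several ingredients are borrowed. Cutting a computation at a memory state and counting its next outputs is due to Borodin and Cook (1982). Using an algorithm to compress a random permutation follows Gennaro and Trevisan (2000). Section 7 builds a coupling one coordinate at a time, as in Marton (1986), and gives up a hidden index once it becomes predictable, as in Raz and McKenzie (1999). The new step is to hide a second random function in the samples without changing the distribution of the memory at any single time. An algorithm which learns $F$ is forced to pay for this function too.

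## 2. DEFINITIONS AND NOTATION

An *isomorphism* is a bijection $F$ of $[n]=\{1,\dots,n\}$. A *sample* is a pair $(X,Y)$ with $Y=F(X)$. Sets are identified with their indicator vectors. The *row* of a domain element $i$ over some steps is the sequence of its bits $X_t(i)$, and the row of a range element $j$ is the sequence of its bits $Y_t(j)$. Thus $i$ and $F(i)$ have the same row.

LEARN maintains the classes of elements with equal rows, each domain class paired with its image. It terminates when all classes are singletons, which happens exactly when the samples determine $F$. This takes at least $\log_2 n$ samples.

Throughout, $n\to\infty$ and

$$L=\log_2n,\qquad b=\lceil\sqrt L\rceil,\qquad x_+=\max\{x,0\}.$$

Note that $b=o(L)$, while $2^b$ eventually exceeds every power of $L$.

Let $0=\xi_0,\xi_1,\xi_2,\dots$ be the partial sums of independent uniform numbers from $[0,1]$. Their *renewal function* (see Feller, 1971) is

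$$m(x)=\sum_{j\ge0}\Pr\{\xi_j\le x\}.$$

It vanishes for $x<0$. For $x\ge0$ it satisfies $m(x)=1+\int_{x-1}^xm(y)\,dy$, whence

$$m(x)=\sum_{0\le j\le x}\frac{(-1)^j(x-j)^je^{x-j}}{j!}.$$

In particular $m(x)=e^x$ on $[0,1]$. Wald's identity gives $2x\le m(x)\le2x+2$. For $x>0$ other than 1, the derivative $m'(x)=m(x)-m(x-1)$ is the expected number of partial sums in $(x-1,x]$, so $1\le m'(x)\le4$. Hence, for nonnegative arguments,

$$m(x)\ge1+x,\qquad m\big(x+o(1+x)\big)=(1+o(1))\,m(x).\tag{1}$$

## 3. OVERVIEW OF THE INFERENCE MODEL

An algorithm with *space* $S$ has a memory $M_t\in\{0,1\}^S$ after step $t$, with $M_0$ fixed. At step $t$ it receives a sample $(X_t,Y_t)$. Its next memory, the pairs it prints, and its decision to terminate are arbitrary functions of $t,M_{t-1},X_t,Y_t$. Printed pairs cannot be read back. Only the bits kept between samples are counted.

With *chosen samples*, $X_t$ is a function of $t$ and $M_{t-1}$, and we put $\kappa=1$. With *random samples*, the $X_t$ are uniform subsets of $[n]$, independent of each other and of $F$, and we put $\kappa=2$. Our algorithms are deterministic. The lower bounds extend to randomized algorithms by fixing their random choices.

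An element $i$ is *scored* if the first pair $(i,j)$ printed for it has $j=F(i)$. The *score* is the number of scored elements. An algorithm is *exact* if it never prints a wrong pair and has printed all of $F$ whenever it terminates.

For a budget of $T$ samples, put

$$\lambda=\frac{S}{\kappa nL}\,m\Big(\frac TL-1\Big).$$

Sections 4–8 assume

$$S/n\to\infty,\qquad T\ge L+3b.\tag{2}$$

By (1), $\lambda\ge ST/(\kappa nL^2)$, so $\lambda\to\infty$ already at $T=\lfloor L^2\rfloor$. Beyond that point the algorithm may ignore the extra samples, and the bound on the score is trivial. We therefore also assume $T\le L^2$.

## 4. OVERVIEW OF THE ALGORITHM

Algorithm STAGGER (Fig. 1) divides the domain into batches. It records the rows of a batch for slightly more than $L$ steps, prints the pairs found, and erases the batch. A young batch occupies little space, so the batches are made to overlap in time.

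Samples are read in *rounds* of $b$. Let

$$q=\lceil L/b\rceil+1,\qquad J=\lfloor T/b\rfloor-q.$$

Then $L+b\le qb<L+2b$ and $J\ge1$. Batch $v$ is selected in round $v$ and recorded during the next $q$ rounds. Its intended size is

$$N_v=\lfloor\beta\,\nu_{J-v}\rfloor,\qquad\text{where}\quad \nu_x=m\Big(\frac{x}{q+2}\Big)-m\Big(\frac{x-1}{q+2}\Big),\quad \beta=\frac{S-Kn}{\kappa b(q+2)},$$

and $K$ is a large absolute constant. Thus $N_v=0$ for $v>J$. Batches with index $v\le0$ are empty.

```
Algorithm STAGGER
 1. P = [n]                                     Elements not yet in a batch
 2. For v = 1, ..., J+q {                       One round
 3.   B = {}; C = P                             Accepted and undecided elements
 4.   If |P| <= N_v then { B = P; C = {} }      Take all that remain
 5.   Repeat b times {
 6.     Read (X,Y)
 7.     Extend the rows of batches v-q, ..., v-1 and of their images
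 8.     If |B| + |C ∩ X| <= N_v then { B = B ∪ (C ∩ X); C = C - X }
 9.     else C = C ∩ X }
10.   Make B batch v; P = P - B
11.   For each i whose row is unique in batch v-q,
        print (i,j), where j has that row in the image of the batch
12.   Erase batch v-q }
```

**FIGURE 1**

The images of $P$, $B$, and $C$ are maintained by applying the same operations with $Y$ in place of $X$.

With chosen samples we repeat Flanagan's minimum learning sequence cyclically. That is, $X_t(i)$ is binary digit number $(t\bmod\lceil L\rceil)$ of $i-1$. Everything on the domain side is then a function of $t$, and none of it is stored.

## 5. OPERATION OF THE ALGORITHM

**Theorem 1.** *Assume (2). For every $F$, STAGGER uses space at most $S$ and prints only correct pairs. With probability $1-o(1)$, its score after $T$ samples is at least $(\min\{1,\lambda\}-o(1))n$.*

*If $\lambda\ge1+\varepsilon$ for a fixed $\varepsilon>0$, it prints all of $F$ within $T$ chosen samples. Under the same condition, a variant with space $S$ prints all of $F$ within $T+\lceil L\rceil$ random samples with probability $1-o(1)$.*

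*Proof.* Printed pairs are correct because $i$ and $F(i)$ have equal rows.

*Space.* The sets $P,B,C$, their images, and flags marking the recorded elements take $O(n)$ bits. In round $v$, a member of batch $v-a$ needs at most $ab$ bits for its row and $b$ bits for $a$, on each of $\kappa$ sides. It therefore suffices to prove

$$\sum_{a=1}^q\frac{a+1}{q+2}\,\nu_{J-v+a}\le1.\tag{3}$$

Put $y=(J-v+q)/(q+2)$. The number $\nu_x$ is the expected number of partial sums in $\big(\frac{x-1}{q+2},\frac{x}{q+2}\big]$. A partial sum counted by $\nu_{J-v+a}$ is at most $y$ and lies within $(q-a+1)/(q+2)$ of $y$. Given its value, it is the last partial sum not exceeding $y$ with probability at least $(a+1)/(q+2)$. Only one partial sum can be the last, and (3) follows.

*Selection.* By (1),

$$\sum_{v=1}^JN_v\ge\beta\,m\Big(\frac{J-1}{q+2}\Big)-J=(1-o(1))\lambda n.$$

Unless line 4 takes all of $P$, lines 8–9 preserve $|B|\le N_v<|B|+|C|$. At the end of a round, the members of $C$ have the same row over that round. Hence $|C|\le2n2^{-b}$ in every round. This always holds for the cyclic sequence. For random samples it holds with probability $1-o(1)$, by Chernoff's bound and a union bound over rounds and rows.

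The total shortfall is thus at most $2nJ2^{-b}=o(n)$. At least $(\min\{1,\lambda\}-o(1))n$ elements enter batches, and all do if $\lambda\ge1+\varepsilon$.

*Printing.* Any $qb$ consecutive cyclic samples separate all elements. With random samples, a batch is fixed before its rows are recorded, so a member shares its row with probability at most $n2^{-qb}\le2^{-b}$. By Markov's inequality, with probability $1-o(1)$ at most $n/L$ batch members remain unprinted.

The variant continues LEARN on the classes of these leftover elements. This takes $O(n)$ bits, and they are discarded if there are more than $n/L$ of them. Two members of a batch agree on its recorded samples and on the next $\lceil L\rceil$ with probability at most $2^{-b}/n^2$. A union bound over pairs completes the proof. ∎

## 6. DESCRIBING AN ISOMORPHISM FROM A RUN

In Sections 6–8, $F$ is uniform and the algorithm is arbitrary. One extra bit, which affects no estimate, lets it idle instead of terminating. Put

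$$k=\lfloor L\rfloor-b,\qquad h=k-2b.$$

Let $E_t$ be the set of elements for which a pair has been printed by step $t$, and let $G_t\subseteq E_t$ be the set of those scored. Write

$$W_t=(M_t,E_t,G_t),\qquad a_t=|G_t|-|G_{t-1}|.$$

Then $W_t$ is a function of $t,F,W_{t-1},X_t$. All sums over $t$ stop at $T$.

**Lemma 1.** *Let $V$ be uniform on a set of at least $2^H$ elements and independent of $Z$. Fix a decoder. The probability that some string of fewer than $H-n$ bits makes the decoder, given $Z$, output $V$ is at most $2^{1-n}$.*

*Proof.* For each $Z$ there are at most $2^{H-n+1}$ such strings. ∎

The next lemma says that a pair which is about to be printed is cheap to describe.

**Lemma 2.** *Let $0\le s<T$ and $s'=\min\{T,s+h\}$. In any run, a decoder which knows $M_s$ and $X_{s+1},\dots,X_{s'}$ can recover $F$ by reading a self-delimiting description of at most*

$$nL+3n-\sum_{t>s}a_t\,\big(h-(t-s)\big)_+$$

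*bits. With chosen samples the decoder needs only $M_s$.*

*Proof.* Let $B=G_{s'}-G_s$. Write down $B$ and $F(B)$ in $2n$ bits, and each value of $F$ outside $B$ in $\lceil L\rceil$ bits.

The decoder now simulates steps $s+1,\dots,s'$. With chosen samples it computes each $X_t$ as it goes. It can compute $Y_t(j)$ whenever it knows $F^{-1}(j)$, and it reads the other bits of $Y_t$ from the description. The first pair printed for $i\in B$ reveals $F(i)$. Hence an element scored at step $t$ costs $t-s$ bits in place of $\lceil L\rceil$. Since $h\le L$, the bound follows. ∎

We shall obtain one inequality for each $s$. The renewal function combines them.

**Lemma 3.** *Let $c_1,\dots,c_T\ge0$ satisfy*

$$\sum_{t>s}c_t\,\big(h-(t-s)\big)_+\le\begin{cases}12n,&s=0,\\ S+12n,&0<s<T.\end{cases}\tag{4}$$

*Then $\sum_tc_t\le(1+o(1))\,(S/L)\,m(T/L-1)+o(n)$.*

*Proof.* The case $s=0$ gives $\sum_{t\le h-b}c_t\le12n/b=o(n)$. For real $x\in[1,T]$, the case $s=\lceil x\rceil-1$ gives

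$$\sum_{t\ge x}c_t\Big(1-\frac{t-x}{h-1}\Big)_+\le\frac{S+12n}{h-1}.\tag{5}$$

Put $x_j=h-b+(h-1)\xi_j$. Given $x_j=x$, the left side of (5) is the expected total of the $c_t$ with $t\in[x_j,x_{j+1})$. The intervals with $x_j\le T$ cover $[h-b,T]$. Taking expectations,

$$\sum_{t\ge h-b}c_t\le\frac{S+12n}{h-1}\;m\Big(\frac{T-h+b}{h-1}\Big).$$

Now use $h=L-O(b)$, (1), and (2). ∎

## 7. CONSTRUCTING SAMPLES WHICH HIDE A SECOND FUNCTION

Fix an algorithm for random samples. We feed it a different sequence, called the *modified run*.

Call the elements of $R=[2^k]$ *leaders*, and those of $U=[n]-R$ *followers*. Note that $|R|=o(n)$. Choose a uniform function $g:U\to R$ and uniform vectors $Z_1,\dots,Z_T\in\{0,1\}^n$, independently of each other and of $F$. Write $Z=(Z_1,\dots,Z_T)$, and let $g_{<i}$ be the restriction of $g$ to followers smaller than $i$.

We define sets $U=A_0\supseteq A_1\supseteq\cdots$ of *attached* followers. An attached follower copies its leader:

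$$X_t(i)=\begin{cases}Z_t(g(i)),&i\in A_t,\\ Z_t(i),&\text{otherwise,}\end{cases}\qquad Y_t=F(X_t).\tag{6}$$

Suppose the modified run has been defined through step $t-1$. For $i\in A_{t-1}$ and $r\in R$, let

$$\mu_{t,i}(r)=\Pr\{g(i)=r\mid F,\,W_{t-1},\,A_{t-1},\,g_{<i}\},$$

the probability being taken in that run. Call $r$ *heavy* for $(t,i)$ if $\mu_{t,i}(r)>2^{-b}$, and *light* otherwise. Fewer than $2^b$ leaders are heavy. For $z\in\{0,1\}$, let $p_z$ be the total $\mu_{t,i}$-mass of the light leaders $r$ with $Z_t(r)=z$. Membership of $i$ in $A_t$ is decided as follows.

* If $g(i)$ is heavy, $i$ departs.
* If $g(i)$ is light and $Z_t(g(i))=z$, a fresh coin keeps $i$ attached with probability $\min\{p_0,p_1\}/p_z$. Otherwise $i$ departs *by accident*.

Let $d_t$ be the number of followers which depart at step $t$ because their leader is heavy.

**Lemma 4.** *For each $t$, the pair $(F,W_t)$ has the same distribution in the modified run as under random samples. In particular, so does the score $|G_T|$.*

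*Proof.* By induction, it suffices to show that $X_t$ is uniform given $F,W_{t-1},A_{t-1}$. Fix these. The bits of $X_t$ on $R$ are uniform.

For a follower $i$, fix in addition $Z_t$ on $R$, the function $g_{<i}$, and the step-$t$ coins and bits $Z_t(i')$ of the followers $i'<i$. These determine all bits of $X_t$ before $i$. If $i\notin A_{t-1}$, then $X_t(i)=Z_t(i)$ is a fresh uniform bit.

If $i\in A_{t-1}$, then $g(i)$ still has distribution $\mu_{t,i}$, because $Z_t$ and the new coins are independent of $(F,g,W_{t-1},A_{t-1})$. Thus $i$ stays attached with bit 0 with probability $\min\{p_0,p_1\}$, and stays attached with bit 1 with the same probability. In the remaining case it receives the fresh bit $Z_t(i)$. So each bit of $X_t$ is uniform given the earlier ones. ∎

The lemma concerns one time $t$ only. The modified samples are far from independent of each other, but the memory never shows it.

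The next lemma says that the algorithm can seldom score a follower which has not departed.

**Lemma 5.** *With probability $1-o(1)$, the modified run has at most $n/L$ accidents and satisfies $|G_T|\le\sum_td_t+o(n)$.*

*Proof.* Fix $F,W_{t-1},A_{t-1},g_{<i}$, with $i\in A_{t-1}$. Given $Z_t$ on $R$, the probability that $i$ has an accident at step $t$ is $|p_0-p_1|$. Averaging over $Z_t$,

$$\mathbb E\,(p_0-p_1)^2=\sum_{r\text{ light}}\mu_{t,i}(r)^2\le2^{-b}.$$

The expected number of accidents is therefore at most $nT2^{-b/2}=o(n/L)$. Markov's inequality gives the first assertion.

Let $B$ be the set of followers $i$ scored at a step $t$ with $i\in A_t$. We describe $F$ to a decoder which knows $g$ and $Z$. First give each follower's departure time, or the fact that it never departs. This takes $O(n\log L)$ bits and determines every $X_t$. Next give $B$, $F(B)$, and the values of $F$ outside $B$. Finally, for each $j\in F(B)$ give the leader $g(F^{-1}(j))$, in $k$ bits.

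The decoder simulates the run from the start. If it knows $F^{-1}(j)$ before step $t$, it knows $Y_t(j)$. Otherwise $F^{-1}(j)$ is a member of $B$ not yet scored, and so belongs to $A_t$. Then $Y_t(j)$ is the bit of the leader given for $j$. The simulation therefore proceeds to the end and reveals $F$ on $B$.

The description has at most $nL+O(n\log L)-b|B|$ bits. Since $\log_2n!\ge nL-2n$, Lemma 1 gives $|B|=O(n\log L/b)=o(n)$ with probability $1-o(1)$. Every scored element is a leader, a member of $B$, or a follower which has departed. The second assertion follows. ∎

## 8. THE MINIMUM SPACE REQUIRED

**Theorem 2.** *Assume (2), and let $F$ be uniform. Every algorithm with space $S$ has score at most $(\lambda+o(1))n$ after $T$ samples, with probability $1-o(1)$. The error terms do not depend on the algorithm.*

*Proof.* We may assume $\lambda\le1$.

With chosen samples, describe $F$ by $M_s$ followed by the description in Lemma 2, omitting $M_s$ when $s=0$. Lemma 1 and a union bound over $s$ show that $c_t=a_t$ satisfies (4) with probability $1-o(1)$. Lemma 3 gives the result.

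With random samples, Lemma 4 allows us to work in the modified run. Suppose that there are at most $n/L$ accidents. Fix $s<T$ and put $s'=\min\{T,s+h\}$. Let $D=A_s-A_{s'}$, and let $D'\subseteq D$ consist of the followers which departed with a heavy leader. We describe the pair $(F,g)$, in five parts, to a decoder which knows $Z$.

1. Give $W_s$ and $A_s$, in $S+3n$ bits. Omit this part if $s=0$.
2. Give $D$ and $D'$ in $2n$ bits, and the departure time of each member of $D$ in $b$ bits. This is possible since $h\le2^b$. The decoder now knows $A_s,\dots,A_{s'}$.
3. For each follower $i\notin D'$, give $g(i)$ in $k$ bits. For each $i\in D'$ departing at step $t$, give the bits $Z_u(g(i))$ for $s<u<t$. By (6), the decoder now knows $X_{s+1},\dots,X_{s'}$.
4. Give $F$ as in Lemma 2. The decoder can now compute $W_s,\dots,W_{s'}$.
5. For each $i\in D'$ in increasing order, give in $b$ bits the rank of $g(i)$ among the leaders heavy for $(t,i)$, where $t$ is its departure time. The decoder already knows $F,W_{t-1},A_{t-1},g_{<i}$, so it can list these leaders and recover $g(i)$.

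A member of $D'$ departing at step $t$ costs at most $2b+(t-s)$ bits in place of $k$. This saves at least $h-(t-s)$ bits. The departure times of the accidents cost at most $bn/L\le n$ bits. The total length is therefore at most

$$nL+k|U|+S+9n-\sum_{t>s}(a_t+d_t)\big(h-(t-s)\big)_+,$$

with $S$ omitted when $s=0$.

The pair $(F,g)$ is independent of $Z$ and uniform on at least $2^{nL-2n+k|U|}$ possibilities. By Lemmas 1 and 5 and a union bound over $s$, the numbers $c_t=a_t+d_t$ satisfy (4) with probability $1-o(1)$. Lemmas 5 and 3 then give

$$2|G_T|\le\sum_t(a_t+d_t)+o(n)\le(2\lambda+o(1))\,n.\qquad\blacksquare$$

Theorems 1 and 2 together give the formula in the abstract. In particular, for fixed $\tau>1$, the least space with which $n-o(n)$ values can be learned from $\tau L$ samples is asymptotic to $\kappa nL/m(\tau-1)$. This gives Table 1, whose first column is the limiting case.

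## 9. THE AVERAGE NUMBER OF SAMPLES REQUIRED

Let $\overline T_\kappa$ be the least average number of samples read by an exact algorithm with space $S$, for uniform $F$. Put

$$\theta_\kappa=1+m^{-1}(\kappa nL/S),$$

where $m^{-1}(y)=0$ for $y\le1$.

**Theorem 3.** *If $S/n\to\infty$, then*

$$\overline T_1=(1+o(1))\,\theta_1L,\qquad(1-o(1))\,\theta_2L\le\overline T_2\le(1+o(1))(\theta_2+1)L.$$

*If moreover $S=o(nL)$, then*

$$\overline T_1\sim\frac{nL^2}{2S},\qquad\overline T_2\sim\frac{nL^2}{S}.$$

*Proof.* Fix a small $\varepsilon>0$ and write $\theta=\theta_\kappa$. Recall that $m'\ge1$ and $m(\theta-1)\le2\theta$.

For $T=\lceil(1+\varepsilon)\theta L\rceil$ these facts give $\lambda\ge1+\varepsilon/2$. Run the algorithm of Theorem 1 and count the pairs printed. Terminate if the count reaches $n$ in the time stated there, and otherwise start afresh. This algorithm is exact and makes $1+o(1)$ attempts on average.

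Now let $T=\lfloor(1-\varepsilon)\theta L\rfloor$. If $T\ge L+3b$, then $\theta>1$ and $\lambda\le1-\varepsilon/2$. By Theorem 2, an exact algorithm terminates within $T$ steps with probability $o(1)$. If $T<L+3b$, we use the fact that it always reads at least $L$ samples. In both cases its average is at least $(1-o(1))T$.

Letting $\varepsilon\to0$ gives the bounds. If $S=o(nL)$, then $\theta_\kappa\sim\kappa nL/(2S)\to\infty$, since $m(x)\sim2x$. ∎

Flanagan's factor of two between random and chosen samples thus reappears when $n\ll S\ll nL$, but for a different reason. With unlimited space it comes from waiting for the last pair of elements to be separated. Here it comes from having to remember the sets $X$.

## 10. THE SPACE REQUIRED FOR DATA EFFICIENCY

Following Gold (1967) and Flanagan, call an exact algorithm *optimally data efficient* if, on every sample sequence, it terminates as soon as the samples determine $F$. LEARN is easily implemented in $2n\lceil L\rceil$ bits, by storing the class number of each domain and range element. This is about twice the length of the answer, and it is asymptotically the least possible.

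**Theorem 4.** *An optimally data efficient algorithm requires $(2-o(1))nL$ bits of space.*

*Proof.* Let $p=\lfloor n/2^b\rfloor$ and $n'=2^bp$. A *pattern* is a set $\{(P_1,Q_1),\dots,(P_p,Q_p)\}$, where the $P_a$ and the $Q_a$ each partition $[n']$ into blocks of size $2^b$. The number of patterns is

$$\frac1{p!}\left(\frac{n'!}{((2^b)!)^p}\right)^2=2^{(2-o(1))nL}.$$

For each pattern, present the samples $(\{i\},\{i\})$ for $i>n'$, followed by the samples $(P_a,Q_a)$. No value on $[n']$ is yet determined, so none has been printed. We show that different patterns leave different memories.

Suppose that $\{(P_a,Q_a)\}$ and $\{(P'_a,Q'_a)\}$ leave the same memory. Regard each element of $[n']$ as an edge joining its $P$-block to its $P'$-block. By König's theorem (1916), the edges of a $d$-regular bipartite multigraph can be divided into $d$ perfect matchings. Hence there is a coloring $\alpha:[n']\to\{0,1\}^b$ which is bijective on every $P_a$ and every $P'_a$. Likewise there is a coloring $\gamma$ which is bijective on every $Q_a$ and every $Q'_a$.

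Take any $i\in P_a$ and $j\in Q_a$, and permute the colors of $\gamma$ so that $\gamma(j)=\alpha(i)$. Present $b$ further samples, whose domain rows are given by $\alpha$ and whose range rows are given by $\gamma$. They are consistent with either pattern, and with either they determine an isomorphism. The first run must now print $(i,j)$, and therefore the second does too. So $(i,j)$ lies in some $P'_{a'}\times Q'_{a'}$.

By symmetry, $\bigcup_aP_a\times Q_a=\bigcup_aP'_a\times Q'_a$, and the patterns are equal. ∎

Less space suffices if a vanishing fraction of random sequences may be handled late.

**Theorem 5.** *There is an exact algorithm with space $(4/3+o(1))nL$ which, for every $F$, terminates on random samples at the same step as LEARN with probability $1-o(1)$. Every exact algorithm with this property requires $(2/e-o(1))nL$ bits.*

*Proof.* The probability that all rows are distinct after $t$ samples lies between $1-\binom n22^{-t}$ and $\exp(-\binom n22^{-t})$. So with probability $1-o(1)$, LEARN terminates after step $2L-b$ and by step $2L+b$. Since $m(1)=e$, Theorem 2 gives the lower bound.

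For the upper bound, store the first $b$ samples. They divide the domain and range into paired classes $(P_v,Q_v)$, $1\le v\le2^b$. With probability $1-o(1)$, every class has size $(1\pm1/L)n2^{-b}$. Put

$$u_v=\min\{1,\,2\sqrt{2^b/v}-2\},\qquad s_v=b+\lfloor u_v(L-4b)\rfloor,\qquad f_v=s_v+\lceil L\rceil+b.$$

Then $f_v\le2L-b$. For $w\in[0,1]$, the fraction of classes with $u_v\ge w$ is within $2^{-b}$ of $\varphi(w)=4/(2+w)^2$.

Record the rows of $P_v$ over all steps up to $f_v$, but those of $Q_v$ only over $(s_v,f_v]$. For each step $t\in(b,s_v]$, keep instead the Reed–Solomon (1960) checksums

$$\sum_{j\in Y_t\cap Q_v}j^{\,l}\bmod\pi,\qquad0\le l<z=\lceil n2^{-b}/L^2\rceil,$$

where $\pi$ is a prime in $(n,2n]$. All the checksums together take $O(n)$ bits.

At step $f_v$, match the elements of $P_v$ whose rows over $(s_v,f_v]$ are unique in $P_v$. The expected number left unmatched, over all classes, is $O(n2^{-2b})=o(z)$. So it is at most $z$ with probability $1-o(1)$.

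The early bits of a matched range element are those of its preimage. For each early step, the checksums then give a nonsingular Vandermonde system for the bits of the unmatched range elements. The algorithm has now recovered all rows of $P_v$ and $Q_v$ from the first step on. It prints the determined pairs, erases the rows, and continues LEARN on the rest of the class, using $O(n)$ bits in all. By step $2L-b$ it holds exactly the unresolved classes of LEARN, so the two terminate together. If a class size or the number of unmatched elements is out of bounds, it starts the algorithm of Theorem 3 instead.

It remains to bound the space for rows. Until step $L$ this space only grows. At step $(1+w)L$, with $0\le w\le1$, the classes still recorded have $u_v\ge w-o(1)$. Each of them uses $(2+2w-u_v+o(1))L$ bits per domain element. In units of $nL$, the total is

$$(2+2w)\varphi(w)-\Big(w\varphi(w)+\int_w^1\varphi(u)\,du\Big)+o(1)=\frac4{2+w}-\Big(\frac4{2+w}-\frac43\Big)+o(1)=\frac43+o(1).\qquad\blacksquare$$

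## 11. CONCLUSIONS

For $S/n\to\infty$, the fraction of an isomorphism which can be learned from $T\ge L+3b$ samples has been determined up to $o(1)$. Staggered batches, with sizes given by the renewal function, are optimal among all algorithms. Choosing samples adaptively gains nothing, to first order, over repeating Flanagan's sequence. Random samples cost a factor of two in space.

For complete learning, the average number of samples is determined to first order for chosen samples throughout this range, and for random samples when $S=o(nL)$. Two gaps remain, both for random samples with $S$ of order $nL$. The bounds of Theorem 3 differ by $L$ samples, and the constant in Theorem 5 is only known to lie between $2/e$ and $4/3$. The range $S=O(n)$ is not treated.

## REFERENCES

Borodin, A., and Cook, S. (1982), A time-space tradeoff for sorting on a general sequential model of computation, *SIAM J. Comput.* **11**, 287–297.

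Dagan, Y., and Shamir, O. (2018), Detecting correlations with little memory and communication, arXiv:1803.01420.

Drmota, M., Magner, A., and Szpankowski, W. (2017), Asymmetric Rényi problem, arXiv:1711.01528.

Feller, W. (1971), "An Introduction to Probability Theory and Its Applications," Vol. II, 2nd ed., Wiley, New York.

Flanagan, P. A. (1986), An optimally data efficient isomorphism inference algorithm, *Inform. Contr.* **68**.

Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. (2026), A unified approach to memory-sample tradeoffs for detecting planted structures, arXiv:2603.00770.

Gennaro, R., and Trevisan, L. (2000), Lower bounds on the efficiency of generic cryptographic constructions, *in* "Proc. 41st FOCS."

Gold, E. M. (1967), Language identification in the limit, *Inform. Contr.* **10**, 447–474.

König, D. (1916), Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre, *Math. Ann.* **77**, 453–465.

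Marton, K. (1986), A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory* **32**, 445–446.

Pittel, B., and Rubin, H. (1990), How many random questions are necessary to identify $n$ distinct objects?, *J. Combin. Theory Ser. A* **55**, 292–312.

Raz, R. (2016), Fast learning requires good memory: A time-space lower bound for parity learning, *in* "Proc. 57th FOCS."

Raz, R., and McKenzie, P. (1999), Separation of the monotone NC hierarchy, *Combinatorica* **19**, 403–435.

Raz, R., and Zhan, W. (2020), The random-query model and the memory-bounded coupon collector, *in* "Proc. 11th ITCS," 20:1–20:11.

Reed, I. S., and Solomon, G. (1960), Polynomial codes over certain finite fields, *J. Soc. Indust. Appl. Math.* **8**, 300–304.

Rényi, A. (1961), On random subsets of a finite set, *Mathematica (Cluj)* **3**, 355–362.
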